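# Precision thresholds for tangent steps in nonlinear optimization without derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Restoration methods rely on steps along which the constraints change little. We study how accurately $m$ black-box constraints in $n>m$ variables must be evaluated for any such step to be found efficiently. For Lipschitz constraints and a fixed tolerance, we give a randomized method that needs $O(n/(n-m))$ correct bits and $O(n\log n)$ evaluations, with no further smoothness. For constraints whose Jacobian has Lipschitz constant $L\ge n$, finite differences need $O(\log L)$ bits. We prove that the smaller of these two precisions is necessary, up to a constant factor, provided that it is at most $\sqrt n/\ln n$, the tolerance is below an absolute constant, and the errors are worst-case. With $b$ bits below this threshold, every randomized method needs $\exp(\Omega(n/b^2))$ evaluations. This holds even for infinitely differentiable constraints whose Jacobian is uniformly well conditioned.

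## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{subject to}\quad x\in\Omega,\quad C(x)=0, \tag{1}$$

where $C:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, and only approximate values of $C$ are available.

Inexact Restoration (IR) [2] alternates between reducing the infeasibility and decreasing $f$ along a linearization of the constraints. Bueno, Friedlander, Martínez and Sobral [3] removed the need for derivatives of $f$. Arouxét, Echebest and Pilotta [1] also removed the derivatives of $C$, replacing the tangent space by the null space of an interpolation Jacobian. Their Theorem 1 bounds the loss of feasibility along this null space. It assumes exact values and a Lipschitz Jacobian.

One motivation in [1] is constraints obtained from measurements, which have few correct digits. Error bounds for interpolation become useless when the noise is large compared with the inverse of the curvature [4,5]. We ask whether another method could then take its place.

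We study a minimal requirement for an Optimization phase: to find two distinct points with

$$\|C(z)-C(y)\|\le\varepsilon\|z-y\|. \tag{2}$$

The position, direction and length of the step are free. Normalize $\Omega$ to be the unit ball and $C$ to be 1-Lipschitz, and suppose that the errors have norm at most $2^{-b}$. Let $L\ge n$ bound the Lipschitz constant of the Jacobian, and put

$$b^*=\min\Big\{\log_2L,\ \frac n{n-m}\Big\}.$$

For a fixed, sufficiently small $\varepsilon$, we prove the following.

- If $b$ exceeds a large multiple of $b^*$, then $O(n\log n)$ evaluations suffice. The new part is that $O(n/(n-m))$ bits are enough for every Lipschitz map (Theorem 1).
- If $b\geq1$ is below a small multiple of $b^*$, and $b^*\le\sqrt n/\ln n$, then every randomized method needs $\exp(\Omega(n/b^2))$ evaluations for worst-case errors (Theorem 2).

The hard constraints satisfy a uniform linear independence condition, so their feasible set is a smooth manifold of dimension $n-m$. Yet at all the points that a method can afford to visit, they behave like an embedding of $\mathbb R^n$ into the smaller space $\mathbb R^m$. A corresponding bound holds for exact values of Lipschitz constraints if the step must have length at least $2^{-b}$ (Theorem 3).

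Recent derivative-free methods reduce the cost of linearization by using random subspaces [6]. Noise thresholds are known in convex minimization [7], and exponential lower bounds are known for nonsmooth stationarity [8]. For equations, there are lower bounds linear in the curvature [9] and, in the linear case, in the dimension [10].

The closest problem we know is that of finding vectors contracted by a linear dimension reduction. This can be done efficiently over the reals [11], while there is evidence of hardness on bounded integer grids [12]. We are not aware of a matching precision threshold for nonlinear maps.

Our algorithm combines multiscale affine approximation, due to Dorronsoro [13] and developed through the heat flow in [14], with randomized Broyden updates [15,16]. The lower bound uses several known ideas:

- the hidden-path construction for Brouwer fixed points [17,18];
- Kashin subspaces used as error-correcting codes [19,20];
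- storing a message as an offset from a lattice [21];
- uncomputing an auxiliary calculation [22].

Section 2 gives the definitions and the finite-difference bound. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Section 5 draws the consequences for IR, and Section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean or the induced operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Products of Euclidean spaces carry the Euclidean product norm. We write $d=n-m$, and $\mathcal N(A)$ for the null space of $A$. Unless stated otherwise, $c$ and $K$ are small and large positive absolute constants, which may change from line to line.

## 2. Inexact Restoration and tangent steps

At a restored point $y$, the method of [1] builds a matrix $A$ and takes a step $z-y\in\mathcal N(A)$. The trial point is judged with the merit function

$$\vartheta f(x)+(1-\vartheta)\|C(x)\|,\qquad 0<\vartheta\le1. \tag{3}$$

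An estimate of type (2) keeps the loss of feasibility from cancelling the decrease of $f$.

From now on, $\Omega$ is the closed unit ball. We refer to the following hypotheses.

**(A1)** $C$ is 1-Lipschitz on $\mathbb R^n$.

**(A2)** $C$ is differentiable and $C'$ is $L$-Lipschitz.

**(A3)** For every $x$, all $m$ singular values of $C'(x)$ are at least $\mu>0$.

**Definition 1.** A *$b$-bit oracle* for $C$ is a measurable map $\widetilde C$ with $\|\widetilde C(x)-C(x)\|\le2^{-b}$ on $\Omega$.

A method evaluates $\widetilde C$ at points of $\Omega$, which it may choose adaptively and at random. Only evaluations are counted.

**Definition 2.** An *$\varepsilon$-tangent step* is a pair of distinct points $y,z\in\Omega$ satisfying (2).

By the Borsuk–Ulam theorem, such a pair always exists, even with $\varepsilon=0$ and $\|z-y\|=2$. The next estimate is the standard extension of [1, Theorem 1] to inexact values.

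**Proposition 1.** *Assume (A2) with $L\ge1$, and let $0<\varepsilon<1$. If $b\ge\log_2(16nL/\varepsilon^2)$, then $n+1$ evaluations give an $\varepsilon$-tangent step.*

**Proof.** Put $\eta=2^{-b}$. Form the forward-difference matrix $A$ at the origin with increment $2\sqrt{\eta/L}$. Each column has error at most $2\sqrt{L\eta}$, so $\|A-C'(0)\|\le2\sqrt{nL\eta}\le\varepsilon/2$. Take $y=0$ and $z\in\mathcal N(A)$ with $\|z\|=\varepsilon/L$. Then

$$\|C(z)-C(0)\|\le\tfrac\varepsilon2\|z\|+\tfrac L2\|z\|^2=\varepsilon\|z\|.\qquad\square$$

## 3. Tangent steps without smoothness

In this section we assume only (A1). A Lipschitz map can be far from linear at any given scale, but its total nonlinearity over all scales is bounded. We therefore choose the scale of the model at random.

**Algorithm 1.** Given $\varepsilon\in(0,1)$ and an integer $1\le p\le n$, set

$$T=\Big\lceil\frac{10^5n}{\varepsilon^2p}\Big\rceil,\qquad \sigma_0^2=\frac1{16nT}.$$

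*Step I: Scale and center.* Draw $j$ uniformly from $\{0,\dots,T-1\}$. Set $\sigma^2=2^{-j}\sigma_0^2$ and draw $x\sim N(0,(\sigma_0^2-\sigma^2)I)$.

*Step II: Linear model.* Start with $A=0$ and repeat the following $\lceil2n\ln T\rceil$ times. Draw independent standard Gaussian vectors $g,g'$ and set

$$s=g-g',\qquad v=\frac{\widetilde C(x+\sigma g)-\widetilde C(x+\sigma g')}{\sigma},\qquad A\leftarrow A+\frac{(v-As)s^\top}{\max\{\|s\|^2,n\}}.$$

*Step III: Step.* Choose a $p$-dimensional subspace by any measurable rule based on the preceding computations, and let $\Pi$ be its orthogonal projector. Draw a new standard Gaussian vector $g$ and return

$$y=x+\sigma g,\qquad z=x+\sigma(g-2\Pi g).$$

The algorithm declares failure if a point to be evaluated or returned lies outside $\Omega$.

For given $x$ and $\sigma$, define

$$J=\mathbb E_gC'(x+\sigma g),\qquad R(g)=\frac{C(x+\sigma g)-\mathbb E_{g'}C(x+\sigma g')}{\sigma}-Jg.$$

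The derivative exists almost everywhere by Rademacher's theorem. In the two lemmas below, we put $\widetilde C=C$ outside $\Omega$ and ignore the failure rule.

**Lemma 1.** *Averaging over $j$, $x$ and $g$, we have $\mathbb E\|R(g)\|^2\le2m/T$.*

**Proof.** Let $B_t$ be standard Brownian motion in $\mathbb R^n$, and let

$$J_t=\mathbb E[C'(\sigma_0B_1)\mid B_t].$$

This is a martingale with $\|J_t\|_F^2\le m$. Hence $e(t)=\mathbb E\|J_t\|_F^2$ is nondecreasing and takes values in $[0,m]$.

Put $t_j=1-2^{-j}$. For fixed $j$, we can take $x=\sigma_0B_{t_j}$ and $g=2^{j/2}(B_1-B_{t_j})$. Itô's formula, applied to the heat extension of $C$, gives

$$R(g)=2^{j/2}\int_{t_j}^1(J_t-J_{t_j})\,dB_t.$$

By the Itô isometry and the martingale property,

$$\mathbb E[\|R(g)\|^2\mid j]=2^j\int_{t_j}^1(e(t)-e(t_j))\,dt\le\sum_{i\ge1}2^{-i}\big(e(t_{j+i})-e(t_j)\big).$$

For each $i$, the sum of $e(t_{j+i})-e(t_j)$ over $j$ is at most $im$. The result follows from $\sum_{i\geq1}i2^{-i}=2$. □

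**Lemma 2.** *If $b\ge T$, the final matrix satisfies $\mathbb E\|A-J\|_F^2\le33n/T$.*

**Proof.** Write $v=Js+r$. Then $r$ is $R(g)-R(g')$ plus an error of norm at most $2^{1-b}/\sigma$. Since $T\ge10^5$, we have $4^{-b}/\sigma^2\le16nT2^{-T}\le n/T$. Given $(x,j)$, the vectors $R(g)$ and $R(g')$ are independent and centered. Thus Lemma 1 yields $\mathbb E\|r\|^2\le16n/T$.

Put $M=A-J$, $u=s/\|s\|$ and $a=\min\{1,\|s\|^2/n\}$. An update leaves $M$ unchanged on $u^\perp$ and replaces $Mu$ by $(1-a)Mu+ar/\|s\|$. By convexity,

$$\|M_{\rm new}\|_F^2\le\|M\|_F^2-a\|Mu\|^2+\|r\|^2/n.$$

The direction $u$ is uniform, and $u$, $a$, $M$ are independent. Moreover, $\mathbb Ea\ge\mathbb P(\chi_n^2\ge n/2)\ge1/2$ for $n\ge2$. Therefore

$$\mathbb E\|M_{\rm new}\|_F^2\le\Big(1-\frac1{2n}\Big)\mathbb E\|M\|_F^2+\frac{16}T.$$

Initially $\|M\|_F^2\le n$. After all the updates, the expectation is at most $n/T+32n/T$. □

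**Theorem 1.** *Assume (A1) and $b\ge T$. Algorithm 1 uses $O(n\log T)$ evaluations. With probability at least $2/3$, it returns $y,z\in\Omega$, with $z-y$ in the chosen subspace, such that*

$$\|z-y\|\ge2^{-T},\qquad\|C(z)-C(y)-A(z-y)\|\le\varepsilon\|z-y\|.$$

*In particular, taking $p=n-m$ and a subspace of $\mathcal N(A)$ gives an $\varepsilon$-tangent step from $O(\varepsilon^{-2}n/(n-m))$ bits.*

**Proof.** Conditionally on Steps I and II, both $g$ and its reflection $\bar g=g-2\Pi g$ are standard Gaussian. We have

$$\frac{C(z)-C(y)-A(z-y)}{\sigma}=R(\bar g)-R(g)+2(A-J)\Pi g.$$

By Lemmas 1 and 2, the expected squared norm of this vector is at most $8(2n/T)+8(33n/T)=280n/T$. Its squared norm is therefore at most $2800n/T$ with probability at least $0.9$.

The chi-square Chernoff bound gives $\mathbb P(\chi_p^2\le p/100)\le(0.01e^{0.99})^{p/2}<0.17$. Outside this event,

$$\|z-y\|^2=4\sigma^2\|\Pi g\|^2\ge\sigma^2p/25\ge4^{-T}.$$

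The squared relative error is then at most $70000n/(Tp)\le\varepsilon^2$.

Finally, each evaluated or returned point has law $N(0,\sigma_0^2I)$, so it lies outside $\Omega$ with probability at most $e^{-4nT}$. There are at most $8nT$ such points. The three failure probabilities add up to less than $1/3$. □

**Remark 1.** With $p=1$, the direction can be the projection of a simplex gradient of $f$ onto $\mathcal N(A)$, as in [1]. The precision required is then $O(n/\varepsilon^2)$. In all cases the step is short and its base point is random. Theorem 1 is not a convergence result for (1).

## 4. Lower bounds

We construct a map that appears to lose no information although it has fewer outputs than inputs. The variables are divided into blocks, one for each scale. A block close to a lattice can store a message as an offset. The part of the message that cannot be read is passed to the next block, at a smaller scale.

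A continuous map with bounded displacement cannot bring all points close to a lattice. We arrange that finding a point where the rounding fails requires solving a hard fixed point problem.

### 4.1. Basic results

Let $H$ be $\mathbb R^k$ with the normalized Euclidean norm $|y|^2=k^{-1}\sum_iy_i^2$. We write $[y]$ for the distance from $y$ to $\mathbb Z^k$ in this norm. The *density* of an index set is its cardinality divided by $k$. Scalar functions act on $H$ coordinatewise.

We use two published facts. By Kirszbraun's theorem [23], a Lipschitz map from a subset of a Euclidean space into another extends to the whole space with the same constant. For a standard Gaussian $k\times D$ matrix, the largest singular value exceeds $\sqrt k+\sqrt D+t$ with probability at most $e^{-t^2/2}$. If $D\le k$, the same bound holds for the event that the smallest is below $\sqrt k-\sqrt D-t$ [24].

The next two lemmas are known in substance. We prove the forms that we need.

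**Lemma 3.** *For each $\beta\in(0,1)$ there are $\tau\in(0,1)$ and $K_\beta$ such that, if $k\ge K_\beta D$, there is a linear isometry $E:\mathbb R^D\to H$ with the following properties for every unit vector $w$.*

*(i) The restriction of $Ew$ to any index set of density at most $\tau$ has norm at most $\beta$.*

*(ii) The set $\{i:|(Ew)_i|\le\tau\}$ has density at most $\beta$.*

**Proof.** Let $\Gamma$ be a standard Gaussian $k\times D$ matrix. We first choose $\tau$ small and then $K_\beta$ large. With probability close to one, $1/2\le|\Gamma w|\le2$ for all unit $w$.

A fixed submatrix with $\lfloor\tau k\rfloor$ rows has norm at most $\sqrt{\tau k}+\sqrt D+\beta\sqrt k/4\le\beta\sqrt k/2$, except with probability $e^{-\beta^2k/32}$. There are at most $(e/\tau)^{\tau k}$ such submatrices, so a union bound applies for small $\tau$.

Take $\tau\le\beta/12$. For a fixed unit $w$, Hoeffding's inequality shows that $\{i:|(\Gamma w)_i|\le3\tau\}$ has density at most $\beta/2$, except with probability $e^{-\beta^2k/8}$. For large $K_\beta$, this holds simultaneously on a net of the sphere of mesh $\tau\sqrt\beta/3$. Moving to a nearest net point changes a fraction at most $\beta/2$ of the coordinates by more than $\tau$. Hence $\{i:|(\Gamma w)_i|\le2\tau\}$ has density at most $\beta$ for every unit $w$.

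Any isometry onto the range of $\Gamma$ now satisfies (i) and (ii). □

Put $a_0=10^{-3}$. We call $x$ an *approximate fixed point* of $G$ if $\|G(x)-x\|<a_0$.

**Lemma 4** (cf. [17,18])**.** *For $h\ge K$, there is a random $K$-Lipschitz map $G$ from $\mathbb R^h$ into its unit ball with the following property. Any method making at most $e^{ch}$ exact evaluations of $G$ evaluates it at an approximate fixed point with probability at most $e^{-ch}$.*

**Proof.** Let $M=5\lfloor e^{ch}\rfloor+5$. Put $p_0=0$ and draw independent uniform unit vectors $p_1,\dots,p_M$. Except with probability $M^2e^{-h/20000}$, their pairwise inner products have absolute value at most $1/100$. On the exceptional event, set $G=0$.

Let $\gamma$ interpolate $\gamma(i)=p_i$ linearly, and extend it by constants outside $[0,M]$. It is 2-Lipschitz. A combination of at most four of $p_1,\dots,p_M$ has norm at least $0.98$ times the norm of its coefficient vector. Comparing coefficients gives, for $t,t'\in[0,M]$,

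$$\|\gamma(t)-\gamma(t')\|\ge\tfrac13\min\{|t-t'|,1\}, \tag{4}$$

$$\|\gamma(t)-\alpha\gamma(t')\|\ge\tfrac12\qquad(t'\le t-2,\ 0\le\alpha\le1). \tag{5}$$

Let $r=r(x)$ be the distance from $x$ to the curve, attained at $\gamma(t_0)$. For $r<4a_0$, define

$$t(x)=\min\{t+6\|x-\gamma(t)\|:\ t\in[0,M],\ \|x-\gamma(t)\|\le1/10\}.$$

By (4), the expression being minimized is at least $t_0+3\|x-\gamma(t)\|-3r$. Hence $t_0\le t(x)\le t_0+6r$, and every minimizer satisfies $\|x-\gamma(t)\|\le3r$. The distance constraint is inactive, so $t(x)$ is locally 6-Lipschitz.

Set

$$G(x)=\alpha(r)\,\gamma\big(t(x)+s(r)\big).$$

Here $s$ decreases linearly from $3$ to $-3$ on $[a_0,2a_0]$, and $\alpha$ decreases linearly from $1$ to $0$ on $[2a_0,3a_0]$. Both are continuous and constant on either side of these intervals. We put $G=0$ when $r\ge3a_0$. Then $G$ is $K$-Lipschitz.

Let $x$ be an approximate fixed point. If $G(x)$ were off the curve, we would have $2a_0<r<3a_0$ and $t(x)-3>1$, because the first segment is radial. Then (5) would give $\|G(x)-\gamma(t_0)\|\ge1/2$, whereas this distance is below $4a_0$. Thus $G(x)$ is on the curve, so $r<a_0$ and $G(x)=\gamma(t(x)+3)$. By (4), $t_0\ge M-1$. Every approximate fixed point is therefore within $a_0$ of the last segment.

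If $x$ is farther than $1/10$ from $\gamma([i,M])$, then $G(x)$ is unchanged when the curve is truncated at $i+4$. Run the method with its $j$th answer computed from the curve truncated at $5j$, using zero if the inner product condition fails for those vertices. Its $j$th query $x$ is independent of the vertices $p_i$ with $i\ge5j-4$.

Under the inner product condition, points of $\gamma([5j-4,M])$ have norm at least $0.69$. If $x$ is within $1/10$ of one of them, then $\|x\|\le1.1$ and $\langle x,p_i\rangle\ge0.4$ for some $i\ge5j-4$. This has probability at most $Me^{-h/20}$.

Outside these events, the simulated run equals the true run and avoids the neighborhood of the last segment. The total failure probability is at most $e^{-ch}$ when $c$ is small and $h$ is large. □

### 4.2. Storing a vector in rounded blocks

Fix $q=1/100$. Given $r_1>0$, put $r_j=r_1q^{j-1}$.

**Lemma 5.** *There are absolute constants $\theta,\lambda\in(0,1)$ and $K$ with the following property. For $k\ge KD$ and $T\ge1$, there is a $C^\infty$ diffeomorphism $P$ of $\mathbb R^D\times H^T$ such that:*

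*(i) $P$ and $P^{-1}$ are $K$-Lipschitz, and their second derivatives have norm at most $K\sqrt k/r_T$.*

*(ii) If $\|w\|\le\lambda r_1$ and $[y_j/r_j]\le\theta$ for all $j$, then the $\mathbb R^D$ component of $P(w,y_1,\dots,y_T)$ has norm at most $\lambda r_{T+1}$.*

The important point is that $K$ does not depend on $T$.

**Proof.** *One block.* Let $\omega$ be smooth and 1-periodic, with $\omega(t)=t$ on $[-1/4,1/4]$ and $|\omega'|\le2$. Take $E$ from Lemma 3 with $3\beta^2\le q/50$, and put $\psi(y)=E^*\omega(y)$. This map is bounded, 2-Lipschitz and zero on $\mathbb Z^k$.

The indices with $\omega'(y_i)\ne1$ have density at most $16[y]^2$. By Lemma 3(i), there is an absolute $\rho\in(0,1)$ such that

$$\|\psi'(y)E-I\|\le q/50\qquad\text{when }[y]\le24\rho. \tag{6}$$

Let $\Theta$ be the time-$\pi/2$ map of the system

$$\dot y=Ew,\qquad\dot w=-\psi(y). \tag{7}$$

For times of absolute value at most $\pi/2$, the flow is 24-Lipschitz and fixes $\mathbb Z^k\times\{0\}$. It therefore increases $\Delta(y,w)=([y]^2+\|w\|^2)^{1/2}$ by a factor of at most 24.

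Suppose that $\Delta(y,w)\le\rho$, and vary the initial $w$ in a unit direction. The resulting variation has the form $(Ep(t),\dot p(t))$, with $p(0)=0$. By (6), $\ddot p=-p+e(t)$ with $\|e(t)\|\le24q/50$. Hence $\dot p(\pi/2)=\int_0^{\pi/2}e(t)\sin t\,dt$. The same calculation works backwards in time. For both $\Theta$ and $\Theta^{-1}$, we obtain

$$\Big\|\frac{\partial w_{\rm new}}{\partial w}\Big\|\le\frac q2,\qquad\|w_{\rm new}\|\le24[y]+\frac q2\|w\|. \tag{8}$$

The second inequality follows from the first by comparison with $w=0$.

*Definition of $P$.* Choose a smooth function $f_0$ with $0\le f_0'\le1$, vanishing on $[0,\pi q\rho]$ and satisfying $f_0(t)\ge t-4q\rho$. Put $\varphi(y)=f_0(|\sin\pi y|)$. Since $2[y]\le|\sin\pi y|\le\pi[y]$, the smooth $\pi$-Lipschitz function $\varphi$ satisfies

$$\varphi(y)=0\ \text{ if }[y]\le q\rho,\qquad[y]\le\varphi(y)/2+2q\rho.$$

Define

$$\xi_j=\big(w,\ r_1\varphi(y_1/r_1),\dots,r_{j-1}\varphi(y_{j-1}/r_{j-1})\big).$$

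Let $\chi$ be a smooth cutoff equal to one on $[0,1]$ and to zero on $[2,\infty)$. Let $P_j$ be the time-$\pi/2$ map of

$$(\dot y_j,\dot w)=\chi\Big(\frac{\|\xi_j\|}{\rho r_j}\Big)\big(Ew,\,-r_j\psi(y_j/r_j)\big),$$

with the other blocks fixed. Put $P=P_T\circ\dots\circ P_1$.

On the support of the cutoff, the second factor has norm at most $Kr_j$. The field therefore has first derivative at most $K$ and second derivative at most $K\sqrt k/r_j$. For the latter bound, note that coordinatewise products satisfy $|uv|\le\sqrt k|u||v|$. By Gronwall's inequality, $P_j^{\pm1}$ obey bounds of the same form. Also, $P_j$ is the identity outside the closed set $Z_j=\{\|\xi_j\|\le2\rho r_j\}$.

*Proof of (i).* Consider a state in $Z_{j+1}$. It satisfies $\|w\|/r_j\le2q\rho$ and $[y_j/r_j]\le3q\rho$. Along the backward trajectory of (7), rescaled by $r_j$, we have

$$\Delta(y_j/r_j,w/r_j)\le96q\rho,\qquad\|\xi_j\|\le98q\rho r_j<\rho r_j.$$

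Thus the cutoff equals one near this trajectory. Near the given state, $P_j^{-1}$ is the rescaled map $\Theta^{-1}$. The preceding state belongs to $Z_j$, and (8) applies at both ends.

Now fix any initial state. Let $j_*$ be the last index for which the state entering $P_{j_*}$ belongs to $Z_{j_*}$. If there is none, $P$ is locally the identity. Otherwise all later factors are locally the identity. By descending induction, every $P_j$ with $j<j_*$ is locally a rescaled $\Theta$ to which (8) applies.

Denote variations by $\delta$, and let $w_j$ and $y_j^+$ be the values after $P_j$. For $j<j_*$,

$$\|\delta w_j\|\le\tfrac12\|\delta w_{j-1}\|+24|\delta y_j|,\qquad|\delta y_j^+|\le24\big(\|\delta w_{j-1}\|+|\delta y_j|\big).$$

Convolution with $(2^{-i})_{i\ge0}$ has norm at most 2 on $\ell_2$. Hence the derivative of $P_{j_*-1}\circ\dots\circ P_1$ has norm at most $K$. The same inequalities in reverse order bound its inverse. The factor $P_{j_*}$ contributes only another absolute constant.

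This proves the Lipschitz bounds for $P$ and, in the same way, for every initial product of the $P_j$. Final products are then also uniformly bi-Lipschitz. The chain rule gives $\|P''\|\le K\sum_j\sqrt k/r_j\le K\sqrt k/r_T$. The bound for $P^{-1}$ follows by differentiating $P\circ P^{-1}=I$.

*Proof of (ii).* Take $\lambda=q\rho/48$ and $\theta=q\lambda/48$. Suppose that before $P_j$ we have $\|w\|\le\lambda r_j$ and $\varphi(y_i/r_i)=0$ for $i<j$.

Along the rescaled trajectory of (7), $\Delta(y_j/r_j,w/r_j)\le48\lambda=q\rho$. The cutoff is therefore one, and $\varphi(y_j/r_j)=0$ at the end. By (8), the new $w$ has norm at most $(24\theta+q\lambda/2)r_j=\lambda r_{j+1}$. Induction completes the proof. □

### 4.3. Rounding a block

Coordinatewise continuous rounding fails near half-integers. Let $\nu_a(u)$ be the density of the indices for which $u_i$ is within $a$ of $\mathbb Z+1/2$. The next lemma shows that, in a suitable family of shifts, essentially only one can fail to reduce this density.

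**Lemma 6.** *Given $\nu\in(0,1]$ and $a\in(0,1/2]$, there are $a'\in(0,a)$ and $K_{\nu,a}$ with the following property. For $k\ge K_{\nu,a}h$, there are a linear contraction $V:\mathbb R^h\to H$ and a $K_{\nu,a}$-Lipschitz map $Q:H\to\mathbb R^h$ such that*

$$\nu_a(u)\le\nu,\quad\|g\|\le1,\quad\|g-Q(u)\|\ge a_0\quad\Longrightarrow\quad\nu_{a'}(u+Vg)\le3\nu/4.$$

**Proof.** Take $E$ and $\tau$ from Lemma 3 with $\beta=\nu/8$. Set

$$\alpha=a\sqrt\nu/16,\qquad V=\alpha E,\qquad a'=\alpha\tau a_0/15,\qquad\zeta=a'\sqrt\nu/4.$$

Call $(u,g)$ *bad* if $\nu_a(u)\le\nu$, $\|g\|\le1$ and $\nu_{a'}(u+Vg)>3\nu/4$.

Let $(u,g)$ and $(u',g')$ be bad, with $|u-u'|\le\zeta$. Let $I$ consist of the indices for which

$$\operatorname{dist}\big((u+Vg)_i,\mathbb Z+\tfrac12\big)\le a',\qquad|(Vg)_i|\le a/4,\qquad|u_i-u'_i|\le a'.$$

Define $I'$ in the same way from $(u',g')$. By Markov's inequality, each of the last two conditions excludes density at most $\nu/16$. Thus $I$ and $I'$ have density at least $5\nu/8$.

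On both sets, $u_i$ is within $a/4+2a'\le a$ of a half-integer. Their union has density at most $\nu$, so their intersection has density at least $\nu/4$.

On this intersection, $(V(g-g'))_i$ is within $3a'$ of an integer and has absolute value at most $1/4$. That integer must be zero. Lemma 3(ii) gives $\alpha\tau\|g-g'\|\le3a'$, that is, $\|g-g'\|\le a_0/5$. Consequently, any two bad pairs satisfy

$$\|g-g'\|\le(2/\zeta)|u-u'|+a_0/5.$$

Choose a maximal family of bad pairs whose first components are separated by at least $a_0\zeta/10$. On this family, $u\mapsto g$ is $4/\zeta$-Lipschitz. Let $Q$ be a Kirszbraun extension, or zero if there are no bad pairs. By maximality, every bad pair satisfies $\|g-Q(u)\|\le4a_0/5$. □

**Lemma 7.** *There are an absolute integer $\ell$ and a fixed smooth diffeomorphism $s$ of $\mathbb R$, commuting with integer translations, with the following properties. Let $k\ge Kh$, and let $G$ be as in Lemma 4.*

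*(i) There are a linear map $V:\mathbb R^{\ell h}\to H$, independent of $G$, and a map $g:H\to\mathbb R^{\ell h}$. Both are $K$-Lipschitz, and $\|g\|\le\lambda/4$. One value $g(u)$ is computed by $\ell$ evaluations of $G$. If none of them is at an approximate fixed point, then $[s(u+Vg(u))]\le\theta$.*

*(ii) For fixed $u$ and $v$ uniform in $[0,1]^k$, we have $[s(u+v)]\le\theta$, except with probability $e^{-\theta^4k/2}$.*

**Proof.** Choose $\ell$ with $(3/4)^\ell\le\theta^2$. Apply Lemma 6 successively, starting from $(\nu,a)=(1,1/2)$ and replacing this pair by $(3\nu/4,a')$ each time. Set $u^0=u$ and

$$g_i=G(Q_i(u^{i-1})),\qquad u^i=u^{i-1}+V_ig_i,\qquad i=1,\dots,\ell.$$

If no approximate fixed point occurs, then $\nu_a(u^\ell)\le\theta^2$ for an absolute $a>0$. We may decrease $a$ so that $a\le\theta^2/4$. Let $g=\lambda(g_1,\dots,g_\ell)/(4\sqrt\ell)$, and rescale $(V_1,\dots,V_\ell)$ so that $u^\ell=u+Vg$.

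Choose $s$ with $|s(t)|\le\theta/2$ for $|t|\le1/2-a$. Whenever $\nu_a(y)\le\theta^2$, we have $[s(y)]^2\le\theta^2/4+\theta^2/4$. This proves (i).

For (ii), $\nu_a(u+v)$ is an average of independent Bernoulli variables of mean $2a\le\theta^2/2$. Apply Hoeffding's inequality. □

### 4.4. The hard constraints

**Theorem 2.** *There are absolute constants $c,\varepsilon_0,\mu>0$ with the following property. Let $1\le m<n$, let $L\ge n$, and let $b$ be an integer with*

$$1\le b\le c\min\Big\{\frac n{n-m},\ \log_2L,\ \sqrt{\frac n{\ln n}}\Big\}. \tag{9}$$

*There is a random $C^\infty$ map $C$, satisfying $C(0)=0$ and (A1)–(A3), together with a $b$-bit oracle for it, such that every randomized method making at most $e^{cn/b^2}$ evaluations returns an $\varepsilon_0$-tangent step with probability at most $e^{-cn/b^2}$.*

**Proof.** *Step 1: Variables.* Put $r_1=2/\lambda$ and $\delta=\lambda r_{T+1}=2q^T$. The integers $T$ and $h$ will be chosen in Step 5. Take $k=\lceil K(d+T\ell h)\rceil$, large enough for Lemmas 5 and 7. Write

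$$x=(t,e,u,\zeta)\in\mathbb R^d\times(\mathbb R^{\ell h})^T\times H^T\times H^T.$$

If this space has dimension below $n$, append coordinates that the maps in Steps 2 and 3 copy unchanged. Identify the resulting space isometrically with $\mathbb R^n$.

*Step 2: A diffeomorphism.* Draw $G$ as in Lemma 4, and set

$$\mathbf g(u)=\big(r_jg(u_j/r_j)\big)_j,\qquad\mathbf s(u)=\big(r_js(u_j/r_j)\big)_j.$$

Let $V$ act on each block. With $P$ from Lemma 5 for $D=d+T\ell h$, define

$$M(t,e,u)=P\big((t,e'),\ \mathbf s(u+Ve')\big),\qquad e'=e+\mathbf g(u).$$

This is a composition of two Lipschitz shears, the map $\mathbf s$, and $P$. Hence $M$ and $M^{-1}$ are $K$-Lipschitz.

Convolve $\mathbf g$ with a Gaussian of standard deviation $\delta/(K\sqrt n)$ in each orthonormal coordinate. The result is smooth, $K$-Lipschitz and within $\delta$ of $\mathbf g$. Its second derivative has norm at most $K\sqrt n/\delta$. Using it in place of $\mathbf g$ gives a smooth diffeomorphism $\widehat M$ within $K\delta$ of $M$.

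Independently of $G$, draw independent vectors $v_j$ uniformly from $[0,r_j]^k$. With $\widehat P$ from Lemma 5 for $D=T\ell h$, put

$$S(e,\zeta)=\widehat P\big(e,\mathbf s(\zeta+v)\big).$$

Extend $S$ and $\widehat M$ by the identity on the variables they do not involve, and define

$$F=S^{-1}\circ\widehat M\circ S.$$

The maps $F$ and $F^{-1}$ are $K_1$-Lipschitz for an absolute $K_1\ge1$, and $\|F''\|\le K\sqrt n/\delta$. Let $F_*$ consist of the last $m$ components of $F$. The singular values of $F_*'$ lie in $[1/K_1,K_1]$.

*Step 3: What the method sees.* Let $\Phi(t,u)$ be the $H^T$ component of $M(t,0,u)$, and put

$$\Psi(x)=(e,\Phi(t,u),\zeta)\in\mathbb R^m.$$

This map is independent of $v$, and each value requires $T\ell$ evaluations of $G$. By increasing $K_1$, we may assume that $\Psi$ is $K_1$-Lipschitz.

Call $x\in\Omega$ *good* if none of these evaluations is at an approximate fixed point and $[s((\zeta_j+v_j)/r_j)]\le\theta$ for all $j$.

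Let $x$ be good. Lemma 5(ii) gives $S(e,\zeta)=(\hat e,\hat\zeta)$ with $\|\hat e\|\le\delta$. Since $\|(t,\mathbf g(u))\|\le\lambda r_1$, Lemmas 7(i) and 5(ii) show that $M(t,0,u)$ is within $\delta$ of $(0,0,\Phi(t,u))$.

It follows that $\widehat M(S(x))$ is within $K\delta$ of $(0,\hat e,\Phi(t,u),\hat\zeta)$. This last point equals $S(0,\Psi(x))$. Thus, for an absolute $K_2\ge1$,

$$\|F(x)-(0,\Psi(x))\|\le K_2\delta. \tag{10}$$

Put $\delta_1=4K_1K_2\delta$. If $y,z$ are good and $\|z-y\|\ge\delta_1$, then (10) and the Lipschitz bound for $F^{-1}$ imply

$$\min\{\|F_*(z)-F_*(y)\|,\ \|\Psi(z)-\Psi(y)\|\}\ge\frac{\|z-y\|}{2K_1}. \tag{11}$$

*Step 4: Very short steps.* To exclude steps shorter than $\delta_1$, we add random Fourier features [25] of amplitude below the noise.

For small $c$, condition (9) makes $n$ large and gives $m'=\lfloor m/2\rfloor\ge n/5$. Independently of everything else, draw a standard Gaussian $m'\times n$ matrix $\Gamma$ and a uniformly random linear isometry $U:\mathbb R^{2m'}\to\mathbb R^m$. With $\alpha=1/(12K_1)$, put

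$$W(x)=\frac{\alpha\delta_1}{\sqrt n}\,U\big(\cos(\Gamma x/\delta_1),\ \sin(\Gamma x/\delta_1)\big).$$

If $\|\Gamma\|>3\sqrt n$, an event of probability at most $e^{-n/2}$, use $W=0$ instead. Then

$$\|W\|\le\alpha\delta_1,\qquad\|W'\|\le\frac1{4K_1},\qquad\|W''\|\le\frac{K\sqrt n}{\delta}.$$

Fix $y,z$ with $a=\|z-y\|/\delta_1\in(0,1]$. Before this replacement,

$$\|W(z)-W(y)\|^2=\frac{\alpha^2\delta_1^2}{n}\sum_{i=1}^{m'}4\sin^2(a\xi_i/2),$$

where the $\xi_i$ are independent standard Gaussians. Except with probability exponentially small in $n$, at least half of them satisfy $1/4\le|\xi_i|\le2$. In that case $\|W(z)-W(y)\|\ge\alpha\|z-y\|/26$.

The direction of this difference is uniform. With the same kind of probability, its component orthogonal to $F_*(z)-F_*(y)$ has at least half its norm.

Define

$$C(x)=\frac{F_*(x)+W(x)-F_*(0)-W(0)}{2K_1}.$$

It satisfies (A1), and (A3) with $\mu=3/(8K_1^2)$. Moreover, for a sufficiently small absolute $\varepsilon_0$,

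$$\|C(z)-C(y)\|>\varepsilon_0\|z-y\| \tag{12}$$

holds in both of the following cases:

- for all good pairs at distance at least $\delta_1$, by (11) and the bound on $W'$;
- for any shorter pair of distinct points chosen independently of $(\Gamma,U)$, except with probability exponentially small in $n$.

*Step 5: Parameters and probability.* Choose the least $T$ for which $\delta_1\le2^{-b}$. Then $T\le Kb$ and $\|C''\|\le K\sqrt n\,2^b$. Since $L\ge n$, condition (9) with small $c$ gives (A2).

The dimension used in Step 1 is at most $K_3(bd+b^2h)$ for an absolute $K_3$. Take $h=\lfloor n/(2K_3b^2)\rfloor$. By (9), the construction fits in $\mathbb R^n$, and $h$ exceeds any required absolute multiple of $\ln n$.

Let $\overline C=(\Psi-\Psi(0))/(2K_1)$. Define $\widetilde C=\overline C$ wherever $\|\overline C-C\|\le2^{-b}$, and $\widetilde C=C$ elsewhere. This is a $b$-bit oracle. If $0$ and $x$ are good, then (10) gives $\|\overline C(x)-C(x)\|\le\delta_1$, so $\widetilde C(x)=\overline C(x)$.

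Run a method with $N\le e^{cn/b^2}$ evaluations against $\overline C$. Consider the origin, the queries and the two returned points. These $N+3$ points are independent of $(v,\Gamma,U)$. The run, including evaluation of $\Psi$ at all of them, can be simulated with $(N+3)T\ell$ evaluations of $G$.

For small $c$, Lemma 4 applies to this simulation. Together with Lemma 7(ii) and a union bound, it shows that all these points are good, except with probability $e^{-c_1h}$ for an absolute $c_1>0$. On this event, the run against $\widetilde C$ is identical. By Step 4, its output violates (2), except with a further probability exponentially small in $n$. Decreasing $c$ completes the proof. □

With exact values, the length of the step plays the role of the precision.

**Theorem 3.** *Let $b$ be an integer with $1\le b\le c\min\{n/(n-m),\sqrt{n/\ln n}\}$. There is a random map satisfying (A1) for which every method making at most $e^{cn/b^2}$ exact evaluations finds an $\varepsilon_0$-tangent step of length at least $2^{-b}$ with probability at most $e^{-cn/b^2}$.*

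**Proof.** Use $\overline C$ from the preceding proof as the constraint map. The condition involving $L$ was needed only for (A2). The returned points are good with the probability established in Step 5. Since $\delta_1\le2^{-b}$, inequality (11) applies to them. □

## 5. Consequences for the Optimization phase

**Corollary 1.** *Fix $0<\varepsilon\le\varepsilon_0$. Consider constraints satisfying (A1)–(A3), with $L\ge n$ and $\mu$ as in Theorem 2. Suppose that $b^*\le\sqrt n/\ln n$.*

*(i) If $b\ge K_\varepsilon b^*$, an $\varepsilon$-tangent step can be found with probability at least $2/3$ in $O_\varepsilon(n\log n)$ evaluations of any $b$-bit oracle.*

*(ii) If $1\le b\le cb^*$, every method with this success probability needs at least $e^{cn/b^2}$ evaluations on some constraint map and some $b$-bit oracle. This is superpolynomial in $n$.*

**Proof.** For (i), use Proposition 1 or Theorem 1, according to which term attains the minimum in $b^*$. Part (ii) follows from Theorem 2. □

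For example, take $n-m=\lceil n^{0.9}\rceil$ and impose no bound on the curvature. The threshold is then of order $n^{0.1}$ bits. Across it, the cost changes from $\exp(\Omega(n^{0.8}))$ to $O(n\log n)$.

**Remark 2.** In Theorem 2, the map $F+(0,W)$ is a bi-Lipschitz diffeomorphism. The feasible set is therefore a bi-Lipschitz copy of $\mathbb R^{n-m}$ through the origin.

Now take $y=0$ in (12). With high probability, any nonzero point $z$ returned within the evaluation budget satisfies $\|C(z)\|>\varepsilon_0\|z\|$. Thus the origin looks like an isolated feasible point. For a fixed 1-Lipschitz objective and $\vartheta\le\varepsilon_0/2$, the method cannot decrease the merit function (3) from the origin. This is so even though, for almost every linear objective, the origin is not a KKT point.

**Remark 3.** Many degrees of freedom make it easier to find some tangent step, but not necessarily a useful one. Take the instance with $m+1$ variables, and append variables on which neither $f$ nor $C$ depends. For a 1-Lipschitz $f$, a step with

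$$f(z)<f(y),\qquad\|C(z)-C(y)\|\le\varepsilon_0\big(f(y)-f(z)\big)$$

projects to a tangent step of the original instance. For every $n>m$ and $L\ge m+1$, finding one therefore needs $\exp(\Omega(m/b^2))$ evaluations when $1\le b\le c\min\{\log_2L,\sqrt{m/\ln m}\}$.

## 6. Conclusions

There are two ways to obtain a tangent step from inexact values. One can resolve the curvature, as interpolation does, or sample enough scales for the nonlinearity to be small compared with the number of degrees of freedom. In the range of Corollary 1, no method with polynomial cost improves on the better of these precisions by more than a constant factor. A uniform constraint qualification does not change this conclusion.

The results are asymptotic, the constants have not been optimized, and Theorem 2 concerns worst-case bounded errors. We have not determined the threshold when $n-m$ is below roughly $\sqrt n$ and $\log L$ is above roughly $\sqrt n$. For one degree of freedom and unrestricted curvature, our bounds place it between $\sqrt n$, up to a logarithmic factor, and $O(n)$ bits. We also do not know whether the exponent $n/b^2$ is optimal.

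## References

[1] M.B. Arouxét, N.E. Echebest, E.A. Pilotta, Inexact Restoration method for nonlinear optimization without derivatives, J. Comput. Appl. Math. 290 (2015).

[2] J.M. Martínez, E.A. Pilotta, Inexact-restoration algorithm for constrained optimization, J. Optim. Theory Appl. 104 (2000).

[3] L.F. Bueno, A. Friedlander, J.M. Martínez, F.N.C. Sobral, Inexact restoration method for derivative-free optimization with smooth constraints, SIAM J. Optim. 23 (2013).

[4] A.R. Conn, K. Scheinberg, L.N. Vicente, Introduction to Derivative-Free Optimization, SIAM, 2009.

[5] A.S. Berahas, L. Cao, K. Choromanski, K. Scheinberg, A theoretical and empirical comparison of gradient approximations in derivative-free optimization, Found. Comput. Math. 22 (2022).

[6] R. Zhang, G. Zardini, Random-subspace sequential quadratic programming for constrained zeroth-order optimization, arXiv:2604.02202 (2026).

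[7] A. Risteski, Y. Li, Algorithms and matching lower bounds for approximately-convex optimization, NIPS, 2016.

[8] G. Kornowski, O. Shamir, Oracle complexity in nonsmooth nonconvex optimization, J. Mach. Learn. Res. 23 (2022).

[9] N. Yudin, A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355 (2026).

[10] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of Ax = b, arXiv:2602.04842 (2026).

[11] M. Hardt, D.P. Woodruff, How robust are linear sketches to adaptive inputs?, STOC, 2013.

[12] A. Bogdanov, A. Rosen, N. Vafa, V. Vaikuntanathan, Adaptive robustness of hypergrid Johnson–Lindenstrauss, preprint, 2025.

[13] J.R. Dorronsoro, A characterization of potential spaces, Proc. Amer. Math. Soc. 95 (1985).

[14] T. Hytönen, A. Naor, Heat flow and quantitative differentiation, J. Eur. Math. Soc.[15] C.G. Broyden, A class of methods for solving nonlinear simultaneous equations, Math. Comp. 19 (1965).

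[16] R.M. Gower, P. Richtárik, Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms, SIAM J. Matrix Anal. Appl. 38 (2017).

[17] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989).

[18] A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, FOCS, 2016.

[19] B.S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977).

[20] E.J. Candès, T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005).

[21] B. Chen, G.W. Wornell, Quantization index modulation: a class of provably good methods for digital watermarking and information embedding, IEEE Trans. Inform. Theory 47 (2001).

[22] C.H. Bennett, Logical reversibility of computation, IBM J. Res. Develop. 17 (1973).

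[23] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934).

[24] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.

[25] A. Rahimi, B. Recht, Random features for large-scale kernel machines, NIPS, 2007.
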